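# Characterizing Truthful Adword Auctions with $n$ Bidders, $n$ Slots and Continuous Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the deterministic dominant strategy mechanisms that assign $n$ slots to $n$ bidders with arbitrary slot-dependent values, for every $n\ge 2$, under a regularity assumption on prices. Bids are taken up to additive constants. The slot prices offered to a bidder must be finite and continuous in the other bids, and must remain so when the other bidders decline slots but can still accommodate any choice he makes. We prove that every such mechanism is an affine maximizer or a *Walrasian rule*. A Walrasian rule offers each bidder his personal prices at the unique point of an $(n-1)$-dimensional price surface at which the others can accommodate all of his choices. Conversely, every price surface defines an incentive compatible mechanism, and these mechanisms form an infinite-dimensional family. No non-bossiness, independence of irrelevant alternatives, efficiency or fairness is assumed.

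## 1 Introduction

A search engine that sells advertising slots solves an assignment problem. When an advertiser's value per click depends on the slot, his type is multi-dimensional, and the standard truthful mechanisms are the affine maximizers. Roberts (1979) proved that there are no others when values over three or more outcomes are unrestricted. His theorem does not apply to assignment, because an advertiser cares only about his own slot.

Iyengar and Kumar (2006) described the truthful adword auctions as those in which each bidder selects a slot at prices set by the other bids. They also gave a rule for two bidders and two slots that is not an affine maximizer. Their description does not say which price functions make the bidders select *different* slots. Any search for an optimal auction must respect this constraint. We solve it for equally many bidders and slots, assuming that prices are finite and continuous, including at admissible bids that decline slots (Assumption 1). Our contributions are as follows.

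(a) We define Walrasian rules and prove that they are incentive compatible. The bidders face personal versions of one market price vector, and a bidder's price for one slot may depend on the market prices of all slots. For every $n\ge2$, this gives an infinite-dimensional family of rules that are not affine maximizers. See §2.2 and §3.

(b) We prove that, under Assumption 1, every incentive compatible rule is Walrasian or an affine maximizer (Theorem 1). See §§4–6.

(c) The two classes meet exactly in the affine maximizers whose constant terms are sums of bidder–slot constants. Every other affine maximizer has only affine maximizers near it among the rules satisfying Assumption 1 (Corollary 1).

We do not treat randomized rules or auctions with more bidders than slots. Example 2 shows that the part of Assumption 1 concerning declined slots cannot simply be dropped.

The model and the main theorem are in §2, and Walrasian rules are constructed in §3. In §4 and §5 we study what happens when only two or three bidders have more than two acceptable slots. The induction on $n$ is in §6, and §7 concludes.

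### 1.1 Previous Literature

Extensions of Roberts' theorem to private goods usually restrict how one bidder affects the others. Lavi et al. (2003) use independence of irrelevant alternatives, and ask about matching domains. Nath and Sen (2015) obtain affine maximizers from non-bossiness on rich allocation spaces. Miyagawa (2001), Svensson and Larsson (2002) and Mishra and Quadir (2014) also assume forms of non-bossiness. Kovács and Vidali (2015) assume strong monotonicity in scheduling, and their grouping mechanisms suggested Example 2. Characterizations without such conditions are known for two bidders (Dobzinski and Sundararajan (2008); Christodoulou et al. (2008)) and for two alternatives (Marchant and Mishra (2015)).

Leonard (1983) showed that minimum Walrasian prices are truthful, and Demange and Gale (1985) extended this to nonlinear utilities. Their result yields non-affine rules in our model, if each bidder is charged an increasing function of the market price of his slot. This is the closest antecedent of our Walrasian rules. Morimoto and Serizawa (2015) and Kazumura et al. (2026) characterize the minimum price mechanism on non-quasilinear domains, using efficiency and equal treatment respectively. We know of no earlier characterization for general $n$ that avoids all of these conditions.

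Prices that accommodate every choice of one agent appear in secretive rent division (Asada et al. (2018); Frick et al. (2019)). Their description by trees is the dragon marriage condition of Postnikov (2009). The rectangle conditions of §4 are closure conditions of the kind used in web geometry.

**Notation**

The bidders form a set $N$ and the slots a set $M$, with $|N|=|M|=n$. An *assignment* is a bijection $\sigma:N\to M$, and a *cell* is a bidder–slot pair. Let $E$ be $\mathbb R^M$ modulo constant vectors, and write $x(a,b)=x_a-x_b$.

We use two standard facts repeatedly. A finite union of closed topological submanifolds of codimension two does not disconnect a connected open subset of Euclidean space (Hurewicz and Wallman (1941)). Continuous functions satisfying Pexider's equation $F(s+t)=G(s)+H(t)$ on an open box are affine there, with a common slope (Aczél (1966)).

## 2 Adword Auction Model

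Each of $n\ge2$ bidders receives one slot. The value $v_{ij}$ of slot $j$ to bidder $i$ is his click-through-rate times his value per click, and utility is value minus payment. Only differences of values matter to a bidder, so we regard bids as elements of $E$ and consider deterministic rules on $E^N$. Nonnegative vectors represent every element of $E$.

A rule is incentive compatible (IC) if and only if there are prices $p_{ij}(v_{-i})\in\mathbb R\cup\{\infty\}$ such that each $i$ receives a slot maximizing $v_{ij}-p_{ij}(v_{-i})$ (Iyengar and Kumar (2006), Lemma 1). We say that $i$ *demands* the maximizing slots.

A bidder *declines* a slot by bidding $-\infty$ for it, and otherwise *accepts* it. Every bid accepts some slot. Bids converge if suitable representatives converge entrywise in $[-\infty,\infty)$.

A *tree for $i$* is a family of pairs $e_k\subset M$, $k\ne i$, forming a spanning tree on $M$. We call $v_{-i}$ *admissible* if, for some such tree, each $k$ accepts both slots of $e_k$. Equivalently, whichever slot $i$ takes, the others can all receive slots that they accept.

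**Assumption 1.** *The prices are finite, and each $p_i$ extends to a continuous map from the admissible $v_{-i}$ to $E$.*

A *market* is a family of such maps that *clears*: at every finite profile, some assignment gives each bidder a slot he demands. The IC rules satisfying Assumption 1 are exactly the selections of clearing assignments from markets. The market determines the rule except on the null set where some bidder is indifferent.

### 2.1 Tree prices

**Lemma 1.** *Suppose $v_{-i}$ is admissible and $i$ demands $j$. Some assignment with $\sigma(i)=j$ uses only accepted slots, and gives a demanded slot to every $k$ for whom $v_{-k}$ is admissible.*

**Proof:** Suppose first that $v_i$ is finite. Then every $v_{-k}$ is admissible. Approximate $v$ by finite profiles at which $i$ demands only $j$, and pass to a subsequence with a constant clearing assignment. Continuity gives the claim. In general, replace the infinite entries of $v_i$ by $-L$, let $L\to\infty$, and again pass to a subsequence. ∎

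A bid is *binary* if it accepts exactly two slots. A *forest* consists of binary bids of $n-s$ bidders whose pairs form a forest on $M$. Its $s$ components are called *classes*, and the other $s$ bidders are *free*. An assignment that respects the forest places exactly one free bidder in each class. For $s=1$ we speak of a *tree bid*, and of the *tree price* of the free bidder.

**Lemma 2.** *Two markets with the same tree prices are equal.*

**Proof:** We show by induction on $s$ that a free bidder $k$ has the same prices in both markets, given a forest with $s$ classes and finite bids of the other free bidders. The case $s=1$ is the hypothesis.

For $s\ge2$, let $k$ bid on two slots $a,a'$ in different classes. The forest now has $s-1$ classes, so the remaining free bidders have the same demands in both markets. By Lemma 1, $k$ demands $a$ if and only if one of them demands a slot in the original class of $a'$. Hence $p_k(a,a')$ is the same in both markets. These differences determine $p_k$. The case $s=n$ and continuity finish the proof. ∎

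Given a forest with $s\ge2$, let each free bidder use one slot of his choice in each class and decline the rest. By Lemma 1, the resulting prices form a market with $s$ bidders and $s$ slots, which we call a *minor*. A *triad* is a minor with $s=3$. A *block* is a minor in which all free bidders use the same slots.

### 2.2 Affine maximizers and Walrasian rules

**Definition 1** (Affine maximizer). *An affine maximizer maximizes $\sum_iw_iv_{i\sigma(i)}+r_\sigma$, where $w_i>0$ and $r_\sigma\in\mathbb R$. We call $r$ additive if $r_\sigma=\sum_i\rho_{i\sigma(i)}$ for some $\rho$.*

Its prices
$$p_{ij}(v_{-i})=-\frac1{w_i}\max_{\sigma(i)=j}\Big\{r_\sigma+\sum_{k\ne i}w_kv_{k\sigma(k)}\Big\}$$
form a market, which we call *affine*.

For an array $g\in E^N$ and a tree $T$, let $g|T$ be the tree bid in which each $k$ bids $g_k$ on $e_k$.

**Definition 2** (Price surface). *A set $\mathcal P\subset E^N$ is a price surface if the following hold for every $i$ and every tree $T$ for $i$.*

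(P1) *The map $g\mapsto g|T$ is a homeomorphism of $\mathcal P$ onto $\mathbb R^{n-1}$.*

(P2) *Let $e_h=\{a,b\}$. If $g_h(a,b)$ increases while the other coordinates of $g|T$ stay fixed, then $g_i(a',b')$ strictly increases for all $a'$ on the $a$-side and $b'$ on the $b$-side of $e_h$.*

Thus the points of $\mathcal P$ that agree with a two-class forest form a *curve*. Every difference across the two classes, in the row of either free bidder, is a global coordinate on this curve, and all these differences increase together. Restricting $\mathcal P$ to a minor gives a price surface.

**Definition 3** (Walrasian rule). *A point $g\in\mathcal P$ supports $v_{-i}$ if the sets $\operatorname{argmax}_j(v_{kj}-g_{kj})$, $k\neq i$, contain a tree for $i$. The Walrasian rule of $\mathcal P$ offers $i$ the prices $g_i$ of the supporting point.*

**Theorem 1.** *Let there be $n\ge2$ bidders and $n$ slots.*

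(a) *For every price surface, each admissible $v_{-i}$ has exactly one supporting point, and the Walrasian prices form a market.*

(b) *Every deterministic IC rule on $E^N$ satisfying Assumption 1 has the prices of an affine maximizer or of a Walrasian rule.*

(c) *An affine market is Walrasian if and only if $r$ is additive.*

**Example 1.** Give $E$ the norm $\|t\|=\max t-\min t$. Let $\varepsilon_i:E\to E$ be arbitrary maps with Lipschitz constant $L<1/(n-1)$. Then
$$\mathcal P=\{(t+\varepsilon_i(t))_{i\in N}:t\in E\}$$
is a price surface.

Indeed, $\|t\|$ is at most the sum of the absolute differences of $t$ along a tree, so (P1) follows from the contraction principle. For (P2), let $t$ change by $\delta\neq0$ along a curve. The differences of $\delta$ on the $n-2$ fixed edges are at most $L\|\delta\|$ in absolute value. Hence all its differences across the classes have one sign, and size at least $(1-(n-2)L)\|\delta\|>L\|\delta\|$.

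The choice $\varepsilon=0$ gives VCG. If $\varepsilon_1=0$ and $\varepsilon_2$ is not affine, the rule is not an affine maximizer. ∎

**Example 2.** Let $n=4$. Let $x$ be the best total value of bidders $1,2$ on slots $\{a,b\}$ minus their best total on $\{c,d\}$. Define $y$ likewise for bidders $3,4$. Give $\{a,b\}$ to the first pair if $x\ge\varphi(y)$ and to the second pair otherwise, where $\varphi$ is a nonlinear increasing homeomorphism of $\mathbb R$. Each pair divides its slots efficiently.

This rule is IC, and its prices are finite and continuous on finite bids. It is not an affine maximizer, even over its range. It is not Walrasian, because Walrasian rules attain every assignment (see the proof of Lemma 5). Assumption 1 fails when bidder 2 declines $b$. ∎

## 3 Walrasian mechanisms

This section proves Theorem 1(a).

**Lemma 3.** *On a price surface with $n=3$, each map $g\mapsto g_k$ is a homeomorphism onto $E$. Along a curve on which $g_k(b,c)$ is constant, $g_k(a,b)$ increases with $g_i(a,b)$, for $i\ne k$.*

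**Proof:** Let $\delta=g'-g$ for distinct points $g,g'$, and let $i\neq k$. The curve property gives
$$\delta_k(b,c)=0\ \Longrightarrow\ \delta_{ia}\text{ is the unique largest or unique smallest entry of }\delta_i.\tag{1}$$
The conclusion cannot hold for all three slots, so $g\mapsto g_k$ is injective.

Suppose that $g^\nu$ leaves every compact set while $g_k^\nu$ stays bounded. By (P1), all differences of $g^\nu_i$ diverge. We may assume $g^\nu_i(a,b)\to\infty$ and $g^\nu_i(b,c)\to\infty$. The points $\tilde g^\nu$ with $\tilde g^\nu_k(a,c)=g^\nu_k(a,c)$ and $\tilde g^\nu_i(a,b)=0$ are bounded. Then $g^\nu-\tilde g^\nu$ violates (1), with $b$ in the role of $a$. So the map is proper, and invariance of domain makes it a homeomorphism onto $E$.

Fix $g$. The set of $g'$ with $\delta_{ka}>\delta_{kb}\ge\delta_{kc}$ is therefore connected. On it $\delta_i(a,c)\ne0$, by (1) with the bidders exchanged. After possibly exchanging $b$ and $c$, it contains a point with $\delta_i(b,c)=0$ and $\delta_i(a,c)>0$. Hence $\delta_i(a,c)>0$ throughout the set, including where $\delta_k(b,c)=0$. ∎

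**Lemma 4.** *Each admissible $v_{-i}$ has exactly one supporting point, which depends continuously on $v_{-i}$.*

**Proof:** Fix the accepted cells, and let $V$ be the Euclidean space of the corresponding $v=v_{-i}$. We use induction on the number of accepted cells. The claim is clear when they form a tree.

For an accepted tree $T$, let $g^T(v)$ be the point of $\mathcal P$ that agrees with $v$ on $T$. The *slack* of an accepted cell $(k,l)$ outside $T$ is $g^T_k(l,j)-v_k(l,j)$, for $j\in e_k$. The tree bid and the slacks are global coordinates on $V$. The set $Z$ of pairs $(g,v)$ with $g$ supporting $v$ is the union of the graphs of the maps $g^T$ over the sets where their slacks are nonnegative. The projection $\pi:Z\to V$ is thus proper.

Let $B$ be the set where some tree has two zero slacks. Over $V\setminus B$, the map $\pi$ is a local homeomorphism. This is clear where all slacks are positive. Suppose only $(k,l)$ has zero slack, with $e_k=\{j,j'\}$ and $l$ on the $j$-side. Locally, the only other usable tree is $T'$, with $\{l,j'\}$ in place of $e_k$. The points $g^T$ and $g^{T'}$ lie on one curve. Either they coincide, or the slack of $(k,l)$ in $T$ and the slack of $(k,j)$ in $T'$ have opposite signs. So exactly one nearby point supports each nearby bid. Since $V\setminus B$ is connected, $\pi$ has a constant positive number of preimages there.

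To compute this number, choose a cell $(k,l)$ outside some accepted tree, and let $v_{kl}\to-\infty$. Consider any accepted tree $T$ with $e_k=\{l,j\}$, and let $A$ be the $l$-side of $e_k$. The bids remain admissible without $(k,l)$, so there is another accepted cell $(h,l')$ with $l'\in A$ and $e_h\not\subset A$. Its slack tends to $-\infty$. This follows from the curve property if $h=k$, and otherwise from Lemma 3 applied to a triad of $i,k,h$. Hence, on a nonempty open set, every supporting point also supports the bids with $(k,l)$ declined. By induction, the number of preimages is one.

The image of $\pi$ is closed and dense, so $\pi$ is onto. Suppose some $v$ had two preimages. Take disjoint neighborhoods of them, each mapped properly to the same small ball $W$ about $v$. In each neighborhood, the number of preimages over $W\setminus B$ is constant. It is positive, because the neighborhood contains points with all slacks positive. This is a contradiction. So $\pi$ is a proper bijection, and hence a homeomorphism.

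Finally, let $v^\nu\to v$ with varying accepted cells. In $v^\nu$, decline the cells declined in $v$. The supporting points of these modified bids converge to that of $v$, and for large $\nu$ they also support $v^\nu$. ∎

**Lemma 5.** *Walrasian prices clear.*

**Proof:** Call a finite profile *strict* if every bidder demands one slot, and *good* if in addition these slots differ. Strict profiles are dense, so it suffices to show that they are all good. The profiles at which someone demands three slots lie in finitely many closed submanifolds of codimension two. We show that, near any other profile $v$, either all strict profiles are good or none is.

Let $i$ be indifferent at $v$, with supporting point $g$. His demanded pair closes a cycle $C$ in the supporting tree. The point $g$ supports $v_{-k}$ for each $k$ on $C$, so each such $k$ demands exactly his edge. Near $v$, a supporting tree for a member of $C$ must use the edges of $C$ for the other members. Hence, if one member is indifferent, the same point supports all of them, and all are indifferent.

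The members of $C$ therefore share one indifference hypersurface, and on crossing it each moves to the other end of his edge. Distinct choices along a cycle orient it, and the reverse orientation occupies the same slots. The indifferent bidders split into such cycles, so the local claim follows.

By connectedness, it remains to find one good profile. Take $g\in\mathcal P$ and a cycle through all slots, with one edge for each bidder. Let each bid equal $g_k$ on the edge and be lower elsewhere. Now raise one bidder's value for one end of his edge slightly. By (P2), every other bidder takes the corresponding end of his own edge. This profile is good, and every assignment arises in this way. ∎

## 4 Two free bidders

From now on we fix an arbitrary market.

### 4.1 Walls and loops

Fix a forest with classes $A,B$ and free bidders $1,2$, whose bids $x,y$ accept slots in both classes. By Lemma 1,
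$$\text{one of them demands a slot in }A\iff\text{the other demands a slot in }B.\tag{2}$$
Let $a,\alpha\in A$ and $b,\beta\in B$. For binary bids on $\{a,b\}$ and $\{\alpha,\beta\}$, (2) shows that both bidders are indifferent exactly when
$$x(a,b)=\varphi_{ab\alpha\beta}\big(y(\alpha,\beta)\big),$$
where $\varphi_{ab\alpha\beta}$ is an increasing homeomorphism of $\mathbb R$. We call this relation a *wall*, and say that $(a,b,\alpha,\beta)$ is *tied* at $(x,y)$ when it holds.

Choose two of the four positions and two slots for each of them. The *rectangle condition* requires that, whenever three of the four resulting quadruples are tied, so is the fourth. It holds for positions $(a,b)$ and for positions $(\alpha,\beta)$, because walls are price differences.

For positions $(b,\alpha)$ or $(a,\beta)$, we call three such ties a *loop*. The loop *closes* if the fourth quadruple is tied.

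**Lemma 6.**

(a) *The rectangle condition holds for positions $(a,\alpha)$ and for positions $(b,\beta)$.*

(b) *Whether all loops on $b,b',\alpha,\alpha'$ close does not depend on $a,\beta$. If some loop fails to close, then one fails for which $\{b,b'\}$ and $\{\alpha,\alpha'\}$ are edges of the forest.*

(c) *Suppose all loops close, as happens when a class is a single slot. Then every tie extends to a unique pair $(x^\circ,y^\circ)$ at which all quadruples are tied. These pairs form a curve on which all differences across the classes increase together. Moreover, $p_1(y)=x^\circ$ whenever $y-y^\circ$ attains its maximum in both classes.*

**Proof:** (a) Fix $a,\alpha$. Say that $b$ beats $\beta$ if, at the corresponding binary bids, bidder 1 demands only $b$. Say that $\beta$ beats $b$ if bidder 2 demands only $\beta$. Suppose exactly three corners of a rectangle are tied. A small perturbation along the three ties makes each of $b,b',\beta,\beta'$ beaten by a member of the other pair.

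Let the bidders accept $\{a,b,b'\}$ and $\{\alpha,\beta,\beta'\}$. Against the binary bid on $\{a,b\}$, bidder 2 does not demand $\alpha$, since $b$ is beaten. By (2), bidder 1 strictly prefers $a$ to $b$. The same holds for $b'$, and symmetrically for bidder 2. So both demand only slots in $A$, contradicting (2). The other pair of positions is symmetric.

(b) Suppose the loops close for $a$, and take a loop for $a'$. Choose $x_a$ so that its middle tie also holds for $a$. The conditions for $(a,b)$ and $(a,\alpha)$ transfer the other two ties to $a$. The fourth then holds for $a$, and transfers back to $a'$. The same argument applies to $\beta$.

Closure says that $b$ and $b'$ induce the same correspondence between $y_\alpha$ and $y_{\alpha'}$. It is therefore transitive in $b,b'$, and likewise in $\alpha,\alpha'$. So it suffices to check edges.

(c) Choose the remaining entries so that changing any one position preserves the tie. The six rectangle conditions give all the other ties. If $y-y^\circ$ attains its maximum in both classes, then bidder 2 demands slots in both against $x^\circ$ restricted to any $\{a,b\}$. By (2), $p_1(a,b)=x^\circ(a,b)$. ∎

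Here is a useful special case. Suppose $\{d\}$ is a class and bidder 2 accepts $d,a,c$. Let $\kappa=y^\circ(c,d)$ at the point of the curve where $y^\circ(a,d)=y(a,d)$. Then
$$p_1(y)=\begin{cases}p_1(y\text{ with }c\text{ declined}),&y(c,d)\le\kappa,\\ p_1(y\text{ with }a\text{ declined}),&y(c,d)\ge\kappa.\end{cases}\tag{3}$$

### 4.2 Swaps and flat markets

A *swap* is a pair of assignments that differ by an exchange of two slots $a,b$ between two bidders $i,h$. A tree for the swap is a tree for $i$ with $e_h=\{a,b\}$, in which every other edge contains the slot its owner holds. The *shadow* of the swap is the set of pairs $(v_h(a,b),p_i(a,b))$ obtained from the bids on this tree.

The shadow does not depend on the tree. Indeed, Lemma 6(c) lets us reattach a leaf without changing $p_i$, and such moves lead from any tree for the swap to the star at $a$. Exchanging $i$ and $h$ only reflects the shadow.

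We call a swap *bilateral* if its shadow is the graph of a function, and *linear* if it is a line. A *square* consists of the four assignments generated by two swaps on disjoint bidders. It has two pairs of *opposite* swaps.

An array $g$ is *valid* if $p_i(g|T)=g_i$ for every $i$ and every tree $T$ for $i$. The market is *flat* if every tree bid is the restriction of a valid array.

A *pivot* takes a tree bid for $i$, deletes the bid of some $h$, and lets $i$ bid his own prices on a pair that reconnects the tree. Walls are bijections, so pivots are invertible. Any tree can be reached from any other by pivots. Indeed, two pivots reattach an edge, so we can reach a star with a prescribed center, and pivots between such stars generate all labelings.

**Lemma 7.** *A market is flat if and only if it is Walrasian. Flatness is preserved under limits that are locally uniform on tree bids. An affine market is flat if and only if $r$ is additive.*

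**Proof:** A valid array is recovered continuously from $g|T$, using one pivot for each further row. So the valid arrays of a flat market satisfy (P1), and monotonicity of walls gives (P2). By Lemma 2, the market equals the Walrasian market of this surface. The converse is immediate.

Because pivots are invertible and connect all trees, flatness says that the array recovered from each bid on one fixed tree is valid. These identities pass to limits.

If $r$ is additive, the arrays $g_i=(t-\rho_i)/w_i$, $t\in E$, are valid. Conversely, at a valid array $g$ of an affine market, the two assignments of each swap have equal objective value. Hence $r_\sigma+\sum_iw_ig_{i\sigma(i)}$ is constant. ∎

This proves Theorem 1(c). In a flat market all loops close and all minors are flat. The shadow of any swap of $i,h$ over $a,b$ is then
$$\{(g_h(a,b),g_i(a,b)):g\text{ valid}\}.\tag{4}$$
We call a market *rigid* if it is affine and not flat.

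**Lemma 8.** *If there are weights $w_i>0$ such that every swap of $i,h$ is linear with slope $w_h/w_i$, then the market is affine.*

**Proof:** Put $W(\sigma)=\sum_iw_iv_{i\sigma(i)}$. The wall of a swap is $W(\tau)-W(\sigma)=c(\sigma,\tau)$, with $c$ antisymmetric. In a tree bid for $i$, let $\sigma_j$ be the assignment in which $i$ takes $j$. Adjacent slots give a swap. So $i$ is indifferent between $j$ and $j'$ exactly when $W(\sigma_{j'})-W(\sigma_j)$ equals the sum of $c$ along the tree path.

Suppose two assignments differ by a 3-cycle. The three paths of two swaps between them are the tree paths of the three bidders involved. These bidders are indifferent simultaneously, so the three sums agree.

Next consider a square. Take a two-class forest with one of its two pairs of slots as an edge in each class, and with the uninvolved bidders' edges containing their slots. Fix $a,\beta$. Let $\rho$ place the free bidders at $a,\beta$, and let $\sigma_{b\alpha}$ place them at $b,\alpha$. On the corresponding wall, $W(\sigma_{b\alpha})-W(\rho)$ is a constant. Each side of the square has $c$ equal to the difference of two of these four constants. So $c$ sums to zero around the square.

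The symmetric group is presented by its transpositions, with the relations $t^2=1$, commutation of disjoint transpositions, and $(ab)(bc)=(bc)(ca)$. Hence $c(\sigma,\tau)=r_\sigma-r_\tau$ for some $r$. The tree prices are those of the affine maximizer $(w,r)$, and Lemma 2 applies. ∎

## 5 Three free bidders

**Lemma 9.** *A market with $n=3$ is flat or rigid.*

**Proof:** For an assignment $\tau$, put $e_k=M\setminus\{\tau(k)\}$. Let $\Gamma_\tau$ be the set of arrays $g$ in which each row $g_i$ is the price of $i$ when the others bid $g_k$ on $e_k$. By Lemma 1, any two of the three differences $g_k(e_k)$ are global coordinates on $\Gamma_\tau$.

For a cell $(k,l)$, let $\Lambda(k,l)$ be the set of arrays with this cell omitted whose other two rows lie on the curve of Lemma 6(c) for $k$'s binary bid. Omitting a cell $e$ of $\tau$ maps $\Gamma_\tau$ homeomorphically onto $\Lambda(e)$.

The cell $e$ belongs to exactly one other assignment $\tau'$. So each $g\in\Gamma_\tau$ has a *neighbor* in $\Gamma_{\tau'}$, obtained by adding a number $\delta_e(g)$ to the entry $e$. If all $\delta_e$ vanish identically, the six sets $\Gamma_\tau$ coincide and the market is flat. Assume that they do not.

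*Step 1: the three numbers $\delta_e(g)$ vanish together.* Let $\tau=(1a,2b,3c)$. Let $g'$ and $g''$ be the neighbors of $g$ through $(3,c)$ and $(2,b)$. They give points of $\Lambda(2,a)$ and $\Lambda(1,c)$ respectively.

Let bidder 1 bid $g_1$ on $\{a,b\}$, and let bidder 2 bid on $\{b,c\}$. Bidder 3's price is $g'_3$ if bidder 2 bids $g_2$, and it is $g_3$ if he bids $g''_2$. Since $p_3(b,c)$ is strictly increasing in $v_2(b,c)$, we have $\delta_{3c}=0$ if and only if $\delta_{2b}=0$. The claim follows by symmetry. Call $g$ *singular* if these numbers are nonzero. The neighbors of a singular point are singular.

*Step 2: near a singular point of any $\Gamma_\tau$, each $g_i(e_k)$ depends only on $g_k(e_k)$.* By symmetry, consider the point $g''$ above, with $k=1$ and $i=3$. Let bidders 1 and 3 bid $g_1$ and $g_3$ on $\{a,b\}$. Let bidder 2 bid $g_2$, except that his entry for $b$ is any number between $g_{2b}$ and $g''_{2b}$.

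Apply (3) to the price of bidder 1, using $\Lambda(3,c)$, and to the price of bidder 3, using $\Lambda(1,c)$. The two switching values for the entry $(2,b)$ are $g_{2b}$ and $g''_{2b}$. The bidder with the larger switching value still faces his prices in $g$, so he is indifferent. By Lemma 1, so is the other. The price of the other is unchanged when bidder 2 declines $a$. Thus both remain indifferent after bidder 2 declines $a$.

Fix $g_1(a,b)$, and let $H(\eta)$ be $p_3(a,b)$ when bidder 2 makes the binary bid $v_2(b,c)=\eta$. We have shown that $H$ is constant between $\eta=g''_2(b,c)$ and $\eta-\delta_{2b}$. This holds for all nearby $\eta$, with $\delta_{2b}$ continuous and nonzero. Hence $H$ is locally constant, as claimed.

*Step 3: linearity.* The functions found in Step 2 are strictly increasing, by monotonicity of walls. Near a singular point, $g_1$ is therefore a local coordinate. Each difference of $g_i$ is an increasing function of the same difference of $g_1$. The three differences sum to zero, so Pexider's equation shows that $\Gamma_\tau$ is locally a plane $\{(g_i+t/w_i)_i:t\in E\}$.

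The same holds at each neighbor. The weights are the same, since the two planes agree outside one entry. So $\delta_e$ is locally constant wherever it is nonzero. By connectedness it is a nonzero constant on $\Gamma_\tau$. Thus all points of all six sets are singular, and these sets are planes with common weights. Every swap is linear with slope $w_h/w_i$, so the market is affine by Lemma 8. It is not flat, because a valid array is not singular. ∎

We return to arbitrary $n\ge3$.

**Lemma 10.** *Consider two triads of bidders $1,2,3$ on the same forest, which differ only in that bidder 2 uses slot $c$ or slot $d$ in one class $C$. Let bidder 3 bid on his two slots outside $C$. Consider the loops of bidders $1,2$ formed by bidder 1's two slots outside $C$ and by $c,d$. Either all these loops close or none does. If one triad is flat, they close if and only if the other is flat.*

**Proof:** Call the other classes $a,b$. The triads share $\Lambda(2,C)$. If both are rigid, they therefore have the same weights. In both, the value of $v_1(a,b)$ on the curve is $(w_3/w_1)v_3(a,b)$ plus a constant. The loops close exactly when the two constants agree.

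Now suppose the triad with $c$ is flat, and take a valid array $g$ of it. Replace its entry $(2,C)$ to obtain $g^*\in\Gamma_{(1b,2C,3a)}$ in the other triad. Since $g^*$ gives a point of $\Lambda(1,b)$, the arrays $g$ and $g^*$ supply the ties $(a,c)$, $(b,c)$ and $(a,d)$. Every loop arises in this way. The neighbor of $g^*$ through $(1,b)$ gives a point of $\Lambda(3,C)$, and so supplies the tie $(b,d)$. The loop thus closes exactly when $\delta_{1b}(g^*)=0$. By the proof of Lemma 9, this holds everywhere in a flat triad and nowhere in a rigid one. ∎

**Lemma 11.** *If all loops close and all three-slot blocks are flat, then the market is flat.*

**Proof:** Changing one slot at a time, Lemma 10 shows that all triads are flat. For a tree bid $X$ for $i$, define an array $\gamma(X)$ as follows. Row $i$ is $p_i(X)$. Row $h$ is the price of $h$ after a pivot deleting $h$. By Lemma 6(c), it does not depend on the pair that $i$ uses. It suffices to show that $\gamma$ is invariant under pivots, since then $\gamma(X)$ is valid.

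Let $X'$ arise from $X$ by a pivot deleting $h$. Rows $i$ and $h$ are unchanged, by Lemma 6(c). For another bidder $k$, delete $e_h$ and $e_k$ from $X$. On the remaining forest, choose a triad of $i,h,k$ that contains $X$ and $X'$. It has a valid array extending both. Row $k$ of this array is a restriction both of $\gamma(X)_k$ and of $\gamma(X')_k$.

Now change the slot of $k$ in one class $C$. The new triad is flat and shares $\Lambda(k,C)$ with the old one. It therefore has a valid array with the same rows $i,h$. Row $k$ of that array is again a restriction of both $\gamma(X)_k$ and $\gamma(X')_k$. Repeating this, the two rows agree on every choice of one slot per class, so they are equal. ∎

## 6 Any number of bidders

We prove by induction that every market is flat or affine. For $n=2$ this is Lemma 6(c), and for $n=3$ it is Lemma 9. In this section $n\ge4$, and the claim is assumed for $n-1$.

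### 6.1 Removing one bidder

A *facet $(k,d)$* is a block in which $k$ makes a binary bid that accepts $d$, and all other bidders use $M\setminus\{d\}$.

**Lemma 12.** *For each cell $(k,d)$, either all facets $(k,d)$ are flat, or they are all the same rigid market.*

**Proof:** Let $k$ bid $0$ for $d$, $u$ for $a$ and $u'$ for $c$, and decline the other slots. The remaining bidders form a market $\mathcal M(u,u')$ on $M\setminus\{d\}$. It is flat or rigid, and depends continuously on $(u,u')$. By Lemma 7, rigidity is an open condition on $(u,u')$.

Take any swap of this market, and a tree for it that contains the edge $\{a,c\}$. By (3), the tree price equals that of $\mathcal M(u,-\infty)$ if $u'\le\kappa$, and that of $\mathcal M(-\infty,u')$ if $u'\ge\kappa$. Here $\kappa$ is continuous in $u$ and the tree bid.

As the bid on $\{a,c\}$ varies, $\kappa$ takes every real value. To see this, consider the block on $\{a,c,d\}$ formed by $k$, the priced bidder, and the owner of that edge. If it is flat, use Lemma 3. If it is rigid, $\kappa$ is a nonconstant affine function of that bid. So each case of (3) occurs on a nonempty open set of tree bids.

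Suppose $\mathcal M(u,-\infty)$ is rigid. Whenever $\mathcal M(u,u')$ is also rigid, the two markets agree on an open piece of the line of each swap, so they are equal. The set of $u'\in[-\infty,\infty)$ for which they are equal is therefore open and closed. Hence they are equal for all $u'$.

Take $u'=0$. The second case of (3) now shows that each line is locally independent of $u$. By connectedness, $\mathcal M(u,-\infty)$ is the same rigid market for all real $u$. Shadows do not depend on the tree, so the choice of $a$ is irrelevant. ∎

Fix three bidders, three slots, and an assignment of everyone else. Write $(i,h;ab)$ for the resulting swap of $i,h$ over $a,b$. These nine swaps lie in a common facet, and obey the following rules.

(R1) If $(i,h;ab)$ and $(h,k;ab)$ are bilateral, so is $(i,k;ab)$. If they are linear, slopes multiply.

(R2) If $(i,h;ab)$, $(i,h;bc)$ and $(i,h;ac)$ are bilateral, they are linear with a common slope.

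(R3) If two of the swaps in (R2) are linear with the same slope, so is the third.

For a rigid facet these rules are immediate. For flat facets, the shadows are unions of the sets (4), which gives (R1) and (R3). Rule (R2) is Pexider's equation, whose arguments range over $\mathbb R^2$ by Lemma 3.

**Lemma 13.** *If all swaps are bilateral, the market is affine.*

**Proof:** By (R2), all swaps are linear. The slope of a swap of $i,h$ is unchanged when a third bidder moves into one of the two swapped slots and releases his own. Such moves connect all swaps of $i,h$. By (R1), the slopes have the form $w_h/w_i$. Apply Lemma 8. ∎

### 6.2 Four bidders

**Lemma 14.** *If $n=4$ and some loop does not close, the market is affine.*

**Proof:** Both classes of the forest have two slots. Let bidder 3 bid on $\{a,b\}$ and bidder 4 on $C=\{c,d\}$. Let the loop place bidder 1 in $\{a,b\}$ and bidder 2 in $C$. Its four corners form a square.

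*Step 1: a loop of this square also fails when 3 is free in place of 1.* Fix a slot $j'\in C$ for bidder 1 and a slot $\alpha\in\{a,b\}$ for bidder 2, and normalize their values to zero. Write the walls as $x_j=X_{j\beta}(y_\beta)$, for $j\in\{a,b\}$ and $\beta\in C$. These functions are strictly decreasing. If bidder 2 accepts $\alpha,c,d$, then (2) gives
$$p_1(j,j')=\min_{\beta\in C}X_{j\beta}(y_\beta).$$
Perturbing a failing loop gives a bid $y$ for which the minimizers for $j=a$ and $j=b$ are unique and different. Slightly lowering either $y_c$ or $y_d$ then changes $p_1(a,b)$.

Let bidder 1 bid on $\{a,b\}$ so as to be indifferent. Then bidder 3 is indifferent too. If all loops of bidders 3 and 2 on this square closed, the corresponding two minima for bidder 3 would have a common minimizer. Lowering the other entry of $y$ would leave bidder 3 indifferent, and hence bidder 1 as well. This is a contradiction. By symmetry, our conclusions below also hold after exchanging 1 with 3, exchanging 2 with 4, or exchanging the two sides of the square.

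*Step 2: rigid triads.* By Lemma 10, for fixed $v_4$ either all loops of bidders $1,2$ on this square close or none does. The same is true for fixed $v_3$. So none closes, for any choice of $j',\alpha$ (Lemma 6(b)). Consequently, for every $v_4$ and every choice of slots in $C$ for bidders 1 and 3, some choice for bidder 2 gives a rigid triad.

*Step 3: all swaps over $\{a,b\}$ or $\{c,d\}$ are bilateral.* Fix $v_4$ and the slot of bidder 3 in $C$. Choose a rigid triad for $j'=c$, and one for $j'=d$.

These two triads have the same weights. Indeed, for a given $j'$, the two choices for bidder 2 share $\Lambda(2,C)$. In both, the swaps over $\{a,b\}$ therefore have the slopes of the rigid one, by (4) if the other is flat. These swaps do not involve $j'$.

Let bidder 2 bid on $\{a,b\}$, and let bidder 3 bid on one of $a,b$ and his slot in $C$. Then $p_1(c,a)$ and $p_1(d,a)$ are tree prices in the two rigid triads, and have the same linear part. So $p_1(c,d)$ depends only on $v_4$. Thus the swaps of $1,4$ over $\{c,d\}$ are bilateral. By Step 1, so is every swap over $\{a,b\}$ or $\{c,d\}$ between a member of $\{1,3\}$ and a member of $\{2,4\}$. Rule (R1) gives the claim.

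*Step 4: the remaining swaps.* Take $\alpha\in\{a,b\}$ and $\beta\in C$. Consider the swap of $1,2$ over $\{\alpha,\beta\}$, with bidder 3 bidding on $\{a,b\}$ and bidder 4 on $C$.

Fix $v_4$, and choose a rigid triad in which bidder 1 uses $\beta$ and bidder 2 uses some $\beta^\circ\in C$. Against a bid of bidder 1 on $\{\alpha,\beta\}$, the difference $p_2(\alpha,\beta^\circ)$ does not depend on $v_3$. Neither does $p_2(\beta^\circ,\beta)$, by Step 3. So the wall of the swap does not depend on $v_3$. By symmetry it does not depend on $v_4$, and the swap is bilateral.

Now consider any square. If its loops close, opposite swaps have the same shadow. Otherwise Step 3, applied to that square, makes them both bilateral. So being bilateral does not depend on where the other two bidders are placed. By Steps 1, 3 and 4, every swap between $\{1,3\}$ and $\{2,4\}$ is bilateral. Rule (R1) and Lemma 13 finish the proof. ∎

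### 6.3 Extending a rigid facet

**Lemma 15.** *Suppose that $n\ge5$, or that $n=4$ and all loops close. If some facet is rigid, the market is affine.*

**Proof:** Opposite swaps of a square either have the same shadow, or are linear with the same slope. For $n=4$ this follows from closure. For $n\ge5$ it follows from Lemma 12, because the square lies in a facet. We may therefore call $(i,h;ab)$ bilateral, or linear with a given slope, without specifying the assignment of the others.

Let the facet $(k,d)$ be rigid, with parameters $(w,r)$. For $n\ge5$, call a cell of this facet *critical* if $r$ agrees with an additive function on the assignments avoiding that cell. For $n=4$, call no cell critical.

No two critical cells $e,e'$ share a bidder or a slot. Suppose they did, and let $u,u'$ be the corresponding additive functions. Then $u-u'$ vanishes on the assignments avoiding both cells. Since $n-1\ge4$, every other cell belongs to such an assignment. Linear programming duality then gives $u-u'=\lambda\mathbf 1_e+\lambda'\mathbf 1_{e'}$, where $\mathbf 1_e$ indicates that $e$ is used. No assignment uses both cells, so $r=u-\lambda\mathbf 1_e=u'+\lambda'\mathbf 1_{e'}$ everywhere. This contradicts rigidity.

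*Step 1: if $(h,q)$ is not critical, then $(h,k;qd)$ is bilateral.* Fix a bid of $k$ on $\{q,d\}$. Consider the minor in which $h$ uses $d$ and everyone else uses $q$.

This minor is not flat. For $n=4$, that follows from Lemma 10. For $n\ge5$, it shares with the facet the walls of all swaps avoiding $(h,q)$, and these swaps connect the assignments avoiding $(h,q)$. A valid array would thus make $r$ additive on those assignments, as in Lemma 7.

By induction, the minor is rigid. The shared swaps show that its weights are $w$. Take a tree bid for $h$ on $M\setminus\{d\}$ and a slot $a\ne q,d$. The differences $p_h(d,a)$ and $p_h(q,a)$ are tree prices in the minor and in the facet, with the same linear part. So $p_h(d,q)$ depends only on the bid of $k$.

*Step 2: all swaps not involving $k$ are linear with the slopes given by $w$, and every $(h,k;qd)$ is bilateral.* Take $h,h'\ne k$. At least two slots $q,q'\ne d$ are critical for neither bidder. By Step 1 and (R1), the swaps $(h,h';qd)$ and $(h,h';q'd)$ are bilateral. By (R2), they are linear with the slope that $h,h'$ have in the facet. Rule (R3) extends this to all pairs of slots. Each slot $q$ is noncritical for some bidder, so (R1) gives the second claim.

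*Step 3: the remaining swaps of $k$.* Fix $q\ne d$. By Step 2 and Lemma 8, the facet $(k,q)$ is affine, with parameters $(w,r')$.

Suppose $r'$ is not additive. Step 2, applied to this facet, makes every $(h,k;qq')$ bilateral. Rule (R2), on the triples $d,q,q'$, shows that the swaps of $h,k$ over pairs containing $d$ are linear with one slope. Rule (R3) covers the other pairs.

Suppose instead that $r'$ is additive. Identify the assignments of the two facets by renaming $d$ as $q$. Then $r-r'$ is not additive, so it does not depend only on who holds $q$. Hence some swap avoiding $q$ has different shadows in the two facets. These are opposite swaps of a square in which $k$ exchanges $q$ and $d$ with another bidder.

For $n=4$ this is impossible. For $n\ge5$, the square lies in a facet $(m,l)$ with $m\ne k$, and by (4) this facet is not flat. Step 2, applied to it, makes all swaps not involving $m$ bilateral. Rule (R1) covers the swaps of $k$ and $m$.

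In both cases all swaps are bilateral, and Lemma 13 applies. ∎

**Proof of Theorem 1(b):** By Lemmas 14 and 15, we may assume that all facets are flat and, if $n=4$, that all loops close.

For $n\ge5$ all loops close as well. Otherwise, Lemma 6(b) gives a failing loop that uses only the four slots of two forest edges. The forest has a leaf outside these slots, so the loop lies in a facet. This is impossible in a flat facet.

Every three-slot block is a minor of a facet, since its forest has an unused leaf. So these blocks are flat. By Lemma 11 the market is flat, which completes the induction. By Lemma 7, flat markets are Walrasian. ∎

**Corollary 1.** *Suppose a sequence of markets with $n$ bidders and $n$ slots converges, locally uniformly on tree bids, to an affine market with non-additive $r$. Then all but finitely many of them are affine.*

**Proof:** By Lemma 7, only finitely many are flat. Apply Theorem 1(b). ∎

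## 7 Conclusion

With equally many bidders and slots, and under Assumption 1, a deterministic truthful auction has one of two forms. It may use an arbitrary constant for each assignment, in which case values enter linearly. Or it may use nonlinear personal prices, which must then come from a single price surface. Within this class, the revenue maximization problem of Iyengar and Kumar (2006) becomes the choice of finitely many parameters $(w,r)$ or of a price surface, together with participation fees.

We have not solved that optimization problem. Two questions about the characterization also remain open: what replaces it when there are more bidders than slots, and whether the condition on declined slots can be weakened to the requirement that every assignment is attained.

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Asada, M., Frick, F., Pisharody, V., Polevy, M., Stoner, D., Tsang, L. H., and Wellner, Z. (2018). Fair division and generalizations of Sperner- and KKM-type results. *SIAM Journal on Discrete Mathematics*, 32(1).

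Christodoulou, G., Koutsoupias, E., and Vidali, A. (2008). A characterization of 2-player mechanisms for scheduling. In *European Symposium on Algorithms*.

Demange, G. and Gale, D. (1985). The strategy structure of two-sided matching markets. *Econometrica*, 53(4).

Dobzinski, S. and Sundararajan, M. (2008). On characterizations of truthful mechanisms for combinatorial auctions and scheduling. In *ACM Conference on Electronic Commerce*.

Frick, F., Houston-Edwards, K., and Meunier, F. (2019). Achieving rental harmony with a secretive roommate. *American Mathematical Monthly*, 126(1). arXiv:1702.07325.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Iyengar, G. and Kumar, A. (2006). Characterizing optimal adword auctions. CORC Report TR-2006-04, Columbia University.

Kazumura, T., Mishra, D., and Serizawa, S. (2026). Equity in auction design with unit-demand agents and non-quasilinear preferences. arXiv:2602.16211.

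Kovács, A. and Vidali, A. (2015). A characterization of $n$-player strongly monotone scheduling mechanisms. In *International Joint Conference on Artificial Intelligence*.

Lavi, R., Mu'alem, A., and Nisan, N. (2003). Towards a characterization of truthful combinatorial auctions. In *IEEE Symposium on Foundations of Computer Science*. Extended working paper, 2004.

Leonard, H. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3).

Marchant, T. and Mishra, D. (2015). Mechanism design with two alternatives in quasi-linear environments. *Social Choice and Welfare*, 44.

Mishra, D. and Quadir, A. (2014). Non-bossy single object auctions. *Economic Theory Bulletin*, 2.

Miyagawa, E. (2001). House allocation with transfers. *Journal of Economic Theory*, 100(2).

Morimoto, S. and Serizawa, S. (2015). Strategy-proofness and efficiency with non-quasi-linear preferences: A characterization of minimum price Walrasian rule. *Theoretical Economics*, 10(2).

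Nath, S. and Sen, A. (2015). Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation*, 3(4).

Postnikov, A. (2009). Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6).

Roberts, K. (1979). The characterization of implementable choice rules. In Laffont, J.-J., editor, *Aggregation and Revelation of Preferences*. North-Holland.

Svensson, L.-G. and Larsson, B. (2002). Strategy-proof and nonbossy allocation of indivisible goods and money. *Economic Theory*, 20.
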